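# Timely Information from Correlated Traders: Prediction Markets with Decoys

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prediction market pays a trader for being first, although his value to society is only what the others would not have supplied without him. Schoenebeck, Yu and Yu showed how to pay this marginal value when signals are conditionally i.i.d. That assumption excludes the typical race, in which traders pursue the same news. We remove it with a market that, with probability $\varepsilon$, secretly displays random quotes and prices.

We assume finitely many states, a rational prior known to the agents, discrete time, a bounded strictly proper score, a one-time choice of effort, and no communication outside the market. The market knows only the prior of the outcome. For every information structure, it has an equilibrium whose welfare is within $2\varepsilon$ of the optimum.

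Suppose also that private forecasts determine pooled forecasts, as they do for generic signal distributions. Then in *every* Nash equilibrium, with probability at least $1-\varepsilon$, the public price is the pooled posterior in every period and each agent is paid his marginal value. Under the same condition, every equilibrium is within $2\varepsilon$ of optimal in latency races with diminishing returns. So is every subgame perfect equilibrium of a variant with side contracts, when each agent has one informative signal and effort affects only its arrival time. In contrast, a market that always reveals trades can lose almost all of the surplus.

## 1 Introduction

A spectator at a tennis match sees a set end a few seconds before the television audience does. If he trades at once, a prediction market pays him for the whole news, although society has gained only a few seconds. Rewards of this kind lead to excessive investment in speed [6, 13].

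Schoenebeck, Yu and Yu [18] posed this "courtsiding" problem as a question of market design. Their Marginal Value Prediction (MVP) market compares the actual price with the price that would have prevailed without a given agent, and pays him the difference in quality, summed over time. It computes the second price by dropping the agent's likelihood from a product. This is correct when signals are independent given the outcome.

The spectator and the viewer, however, do not have conditionally independent signals. They have the same signal. Once the spectator has traded, the viewer has nothing to add, and the market cannot tell whether the spectator was ahead by a second or by a week. Payment by marginal value needs to know what the others *would have* believed without information that they have already seen.

### 1.1 Our Contribution

We ask whether a market with a public price can obtain timely information at the right cost when its designer does not know how signals are correlated.

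We propose the *decoy market*. With a small, publicly known probability, it replaces some agents' quotes with random ones. Any quote that a trader sees from someone else might then be a decoy. The question "what would you believe without agent $j$?" becomes "what do you believe, given that $j$'s quotes are decoys?", and the answer can be scored. In the model of Section 2, we prove the following.

- **Arbitrary correlation.** For every information structure, some equilibrium is truthful, timely and within $2\varepsilon$ of the optimal welfare. Agents may be asymmetric, may receive many signals, and report in every period. Each reward lies in $[-1,1]$, however small $\varepsilon$ is (Theorem 4.1).
- **Every equilibrium.** If forecasts are *sufficient* (Definition 2.1), every Nash equilibrium is truthful and timely, whether signals are substitutes or complements (Theorem 4.1). Under sufficiency, every equilibrium is also nearly optimal in latency races with diminishing returns (Theorem 5.1). With side contracts, so is every subgame perfect equilibrium when each agent only chooses how fast to obtain one informative signal (Theorem 5.2).
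- **Limits.** Markets that always reveal trades can waste almost all of the surplus (Theorem 3.1). Markets that collect only beliefs, and never move the price the wrong way, need growing stakes to combine accurate prices with marginal-value rewards (Theorem 3.2). No mechanism makes all equilibria nearly optimal in all environments (Proposition 5.3).

| | Scoring-rule market | MVP market | Decoy market |
|---|---|---|---|
| Signals | strict, strong substitutes [9] | conditionally i.i.d. | arbitrary |
| Truthful and timely | all equilibria | one equilibrium | one equilibrium; all under sufficiency |
| Welfare | can vanish [18] | best symmetric profile, in one equilibrium | within $2\varepsilon$ of optimal, in one equilibrium |
| Random prices | no | no | with probability $\varepsilon$ |

*Table 1: Guarantees of the three markets.*

### 1.2 Related Works

One line of work asks when traders reveal their information in Hanson's market scoring rule [12]. Chen et al. [7] show that bluffing can pay. Chen and Waggoner [9] tie immediate aggregation to substitutes and maximal delay to complements. They also show that changing the scoring rule cannot in general create substitutes. Ban [3] uses discounting to make prompt reporting an equilibrium, under conditions that exclude perfectly correlated signals. In these papers information is free.

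Payment by marginal contribution goes back to Groves [11]. Conitzer [10] applies it to forecasts when the center can aggregate the reports itself. The closest work is [18], from which we take the objective and the time-weighted marginal reward. Our contribution is to elicit the counterfactual price without knowing the information structure, and to do so in every equilibrium.

Rare random events are a familiar source of incentives. They appear in virtual implementation [1], in Rahman's tests of monitors [17], and in decision markets with full-support decision rules [8]. Bardsley [4] mixes real and fictitious information about other players in laboratory experiments. Blume, Board and Kawamura [5] study cheap talk in which messages are sometimes replaced by noise. Babaioff, Kleinberg and Slivkins [2] estimate counterfactual payments from rare resampling, with stakes that grow as the resampling becomes rarer. Here the counterfactual is reported even when no decoy is used, so the stakes stay bounded.

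### 1.3 Outline

Section 2 gives the model. Section 3 shows what goes wrong without decoys. Section 4 presents the decoy market and the main theorem. Section 5 studies when all equilibria have nearly optimal welfare.

## 2 Preliminaries

There is a principal (she), a set of agents $N=\{1,\dots,n\}$ with $n\ge2$ (each he), and periods $t=1,\dots,T$.

### 2.1 Information Structure

A state $\omega$ is drawn from a finite set $\Omega\subset\mathbb N$ according to a prior $P$ with positive rational entries. It determines the outcome $Y$, which is revealed after period $T$. For nonempty $I\subseteq\Omega$, let $q(I)$ be the law of $Y$ given $\omega\in I$, and let $p_0=q(\Omega)$. Forecasts lie in the countable set $\mathcal Q$ of rational distributions on outcomes.

A *schedule* is a sequence of $T$ partitions of $\Omega$, each at least as fine as the last. Before period 1, agent $i$ chooses a hidden effort $e_i$ from a compact metric space, at a continuous cost $c_i(e_i)\ge0$. Some effort costs zero. His schedule is drawn from a distribution that depends continuously on $e_i$, independently of $\omega$ and of the other schedules. At the start of period $t$, he learns the cell $I_i^t$ of his $t$-th partition that contains $\omega$.

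Effort can therefore affect speed, accuracy and overlap with other agents. For $A\subseteq N$, write $I_A^t=\bigcap_{i\in A}I_i^t$. We write $N\setminus j$ for $N\setminus\{j\}$.

**Definition 2.1 (Sufficiency).** Forecasts are *sufficient* if, for each $A\subseteq N$ with $|A|\ge n-1$, there is a function $f_A:\mathcal Q^A\to\mathcal Q$ such that
$$q\Big(\bigcap_{i\in A}I_i\Big)=f_A\big((q(I_i))_{i\in A}\big)$$
whenever each $I_i$ is a cell that agent $i$ can hold and the intersection is nonempty.

Conditionally independent signals satisfy this condition, because the pooled posterior is proportional to $p_0^{1-|A|}\prod_i q(I_i)$.

The condition also holds, with any correlation, if distinct cells of each agent give distinct forecasts. This is the generic case. Suppose $\omega=(Y,Z)$ has full support, $Y$ takes at least two values, and cells are events about $Z$. For distinct cells $I$ and $J$, the equation $q(I)=q(J)$ is then a nontrivial polynomial condition on $P$.

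### 2.2 Scoring Rules and the Value of Information

Let $S(p,y)\in[0,1]$ be a strictly proper scoring rule: if $Y\sim\mu$, then $p=\mu$ uniquely maximizes $\mathbb E\,S(p,Y)$. Fix time weights $h_t>0$ that sum to one. The value of a sequence of forecasts $x=(x^1,\dots,x^T)$ is
$$V(x)=\sum_t h_t\big(S(x^t,Y)-S(p_0,Y)\big).$$

Let $q_A=(q(I_A^t))_{t\le T}$, and let $v_A(e)=\mathbb E\,V(q_A)$ under the effort profile $e$. The function $v_A$ is continuous and depends only on the efforts in $A$. By properness,
$$0\le v_A\le v_N\le 1-\mathbb E\,S(p_0,Y).\tag{1}$$

### 2.3 The Mechanism Design Problem

An *environment* consists of the prior, the efforts and their costs. The agents know the environment. The principal knows only $n$, $S$, $h$ and $p_0$.

She commits to a mechanism that collects messages, posts a public price $p^t$ in each period, and pays rewards $r_i$ once $Y$ is known. Each agent has one account, communicates only through the mechanism, and maximizes $\mathbb E[r_i-c_i]$. Strategies may be mixed.

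The *welfare* of a strategy profile is $\mathbb E[V(p)-\sum_i c_i]$. Our benchmark is a planner who dictates all efforts and pools all information immediately:
$$W(e)=v_N(e)-\sum_i c_i(e_i),\qquad W^*=\max_e W(e).$$

## 3 Limitations of Markets without Decoys

In this section $Y$ is a uniform bit, a forecast is the probability that $Y=1$, and $S(p,y)=1-(y-p)^2$.

**Example (Courtsiding).** There are two agents and two periods, with $h_1=\eta<1/2$. A bit $X$ differs from $Y$ by independent noise of rational rate $\beta\in(0,1/2)$. Knowing $X$ throughout is worth $v=(1/2-\beta)^2$. Agent 1 can pay $c=(1-\eta)v$ to see $X$ in period 1, and otherwise sees nothing. There are two environments:

- In *Scoop*, agent 2 receives no signal.
- In *Broadcast*, agent 2 sees $X$ for free in period 2.

The marginal value of agent 1's signal is $v$ in Scoop and $\eta v$ in Broadcast. He should buy it only in Scoop.

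### 3.1 Revealed Trades and Poor Welfare

**Theorem 3.1.** *Consider any mechanism, with arbitrary messages and integrable rewards. Suppose that in Scoop it has a Nash equilibrium in which agent 1 buys $X$, and $X$ can be read from the public record of period 1 whatever agent 2 does. Then in Broadcast it has a Nash equilibrium with welfare at most $\frac{\eta}{1-\eta}W^*$.*

*Proof.* Use the same strategies in Broadcast, with agent 2 ignoring his signal. Every deviation of agent 1 has the same payoff as in Scoop. Every deviation of agent 2 can be reproduced in Scoop, since he can read $X$ from the record before period 2. So the profile is an equilibrium. Its welfare is at most $v-c=\eta v$, while $W^*=(1-\eta)v$. ∎

The theorem applies to the market scoring rule, to the MVP market, and to paying every agent the score of the price.

### 3.2 Withholding and Large Stakes

One might instead delay or hide trades. A *belief market* is a mechanism with finitely many rounds, together with a reporting rule. The rule makes each message a fixed function of what the sender has been shown and of his posterior over $\omega$ and the mechanism's coins.

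Suppose agent 1 buys $X$, is expected to do so, and both agents follow the rule. Let $\rho_{\rm S}$ and $\rho_{\rm B}$ be his expected rewards in Scoop and Broadcast. The market *never misleads* if $(p^1-\frac12)(X-\frac12)\ge0$ almost surely.

**Theorem 3.2.** *Suppose a belief market never misleads, has rewards in $[-B,B]$, and achieves $\mathbb E\,V(p)\ge v-\delta$ in Scoop. Then*
$$|\rho_{\rm S}-\rho_{\rm B}|\le \frac{2B\delta}{\eta v}.$$

*Proof.* Run both environments with the same state and coins. Period 1 is identical in the two runs. If $p^1\ne\frac12$, the price reveals $X$, so agent 2's signal does not change his posterior. On this public event, induction over the rounds of period 2 shows that all posteriors and messages agree. Hence so do the rewards, and $|\rho_{\rm S}-\rho_{\rm B}|\le2B\Pr[p^1=\frac12]$.

Prices are independent of $Y$ given $X$. Given either value of $X$, the price $\frac12$ loses $v$ in expected score relative to the posterior, and no price gains. Thus $\eta v\Pr[p^1=\frac12]\le\delta$. ∎

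The two marginal values differ by $(1-\eta)v$. To pay both to within a quarter of this difference, such a market needs $B\ge\eta(1-\eta)v^2/(4\delta)$.

## 4 The Decoy Market

### 4.1 Mechanism and Theorem

A *quote* consists of a forecast in $\mathcal Q$ and a *label*, which is a finite subset of $\mathbb N$. Labels are needed only when forecasts are not sufficient. A *decoy quote* is a fresh independent draw from a fixed distribution that gives every quote positive probability. A *decoy price* is defined in the same way on $\mathcal Q$.

> **Mechanism 1: Decoy Market**, with parameter $\varepsilon\in(0,1)$.
>
> 1. After efforts are chosen, announce a uniformly random $s\in\{1,\dots,n-1\}$. Agent $j+s$ (mod $n$) is the *auditor* of agent $j$.
> 2. Secretly draw a *scenario*, which fixes the *active* agents:
>    - $\mathsf{live}$, with probability $1-\varepsilon$: everyone is active;
>    - $\mathsf{solo}(j)$, with probability $\frac{\varepsilon}{2n}$ for each $j$: only $j$ is active;
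>    - $\mathsf{absent}(j)$, with probability $\frac{\varepsilon}{2n}$ for each $j$: everyone but $j$ is active.
> 3. In each period $t$:
>    - The agents simultaneously submit quotes $(a_i^t,\ell_i^t)$. Slot $i$ of a public board shows $i$'s quote if he is active, and a decoy otherwise.
>    - Each agent then submits two sealed forecasts, $b_i^t$ and $z_i^t$.
>    - Post $p^t=b_1^t$ if the scenario is $\mathsf{live}$, and a decoy price otherwise.
> 4. Pay the following rewards, and no others:
>    - in $\mathsf{live}$, $r_j=V(b_j)-V(z_{j+s})$ for every $j$;
>    - in $\mathsf{solo}(j)$, $r_j=V(a_j)$;
>    - in $\mathsf{absent}(j)$, $r_{j+s}=V(z_{j+s})$.

Every reward lies in $[-1,1]$. We call the scenarios other than $\mathsf{live}$ *tests*, and we call $z_{j+s}$ the *benchmark* of agent $j$.

An agent reports *honestly* if he quotes $(q(I_i^t),I_i^t)$ and forms his sealed forecasts as follows. For $b_i^t$, he applies $q$ to the intersection of $I_i^t$ with the other labels currently displayed. For $z_i^t$, he does the same but omits the label of agent $i-s$. If an intersection is empty, he reports $p_0$.

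A strategy profile is *truthful and timely* if, almost surely in $\mathsf{live}$, for all $j$ and $t$,
$$a_j^t=q(I_j^t),\qquad p^t=b_j^t=q(I_N^t),\qquad z_{j+s}^t=q(I_{N\setminus j}^t).$$
In that scenario, agent $j$ then receives exactly his realized marginal value $V(q_N)-V(q_{N\setminus j})$.

The *effort game* is the game in which agents choose only efforts and all receive
$$\Phi(e)=(1-\varepsilon)v_N(e)+\frac{\varepsilon}{2n}\sum_j\Big(v_{\{j\}}(e)+\frac{v_{N\setminus j}(e)}{n-1}\Big)-\sum_j c_j(e_j).$$
The weights in the middle term total at most $\varepsilon$, so (1) gives
$$W-\varepsilon\le\Phi\le W.\tag{2}$$

**Theorem 4.1.** *Mechanism 1 has the following properties.*

1. **Existence.** *In every environment, each equilibrium of the effort game, combined with honest reporting, is a truthful and timely Nash equilibrium. One of these has welfare at least $W^*-2\varepsilon$.*
2. **Every equilibrium.** *If forecasts are sufficient, then every Nash equilibrium is truthful and timely, and its efforts form an equilibrium of the effort game. In particular, no change in one agent's effort raises the expectation of $W$ by more than $\varepsilon$.*
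3. **Rewards.** *In all of these equilibria, each agent has nonnegative expected utility. His expected reward is within $\varepsilon$ of his expected marginal value. If he receives no information, his expected reward is at most $\varepsilon/(2n)$.*

### 4.2 Intuition and Proof

An agent's benchmark is a forecast made on the hypothesis that his quotes are noise, so his current quote cannot move it. He might still hope to influence what the others report later. Backward induction rules this out. His quote then matters to him only in his solo test, where the truth is strictly best. He can never exclude that test, so he is truthful in the live market too.

We represent a strategy by a private random seed and measurable rules. The effort is a function of the seed. Each message is a function of the agent's *view*: his seed, $s$, his cells so far, and everything displayed so far. The *record* of a set $A$ consists of $\omega$, $s$, everything displayed, and the seeds, schedules and messages of the members of $A$.

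**Lemma 4.2 (Pooling).** *Fix any strategies and a scenario with active set $A$. Whenever messages are submitted in period $t$, the law of $Y$ given the views of all members of $A$ is $q(I_A^t)$. Hence, in this scenario, a period-$t$ forecast by a member of $A$ has expected score at most that of $q(I_A^t)$, with equality only if the two agree almost surely.*

**Lemma 4.3 (Transfer).** *Fix a test with active set $A$, and fix the strategies of the members of $A$. Suppose a property of the record of $A$ holds almost surely in this test. Then it holds almost surely in every scenario in which all of $A$ is active, whatever the other agents do.*

**Lemma 4.4 (Benchmarks).** *Fix a Nash equilibrium, an agent $j$ and a period $t$.*

*(i) In $\mathsf{absent}(j)$, $z_{j+s}^t$ is almost surely the law of $Y$ given that scenario and the auditor's view.*

*(ii) There is a function $g$ of the auditor's view with $j$'s period-$t$ slot erased, such that $z_{j+s}^t=g$ almost surely in $\mathsf{live}$, whatever $j$ does.*

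**Lemma 4.5 (Truthfulness and Timeliness).** *Suppose forecasts are sufficient, and fix a Nash equilibrium. For every period $t$, the following hold almost surely for every $j$.*

*(A$_t$) If $j$ is active and follows his equilibrium strategy, then $a_j^t=q(I_j^t)$, whatever the others do.*

*(B$_t$) In $\mathsf{live}$, if the others follow their equilibrium strategies, then $z_{j+s}^t=q(I_{N\setminus j}^t)$, whatever $j$ does.*

**Lemma 4.6 (Effort).** *Suppose that either the agents other than $j$ report honestly, or forecasts are sufficient and those agents follow a Nash equilibrium. For any distribution of $j$'s effort, his best expected utility over reporting rules is the expectation of $R_j(e)-c_j(e_j)$, where*
$$R_j=(1-\varepsilon)(v_N-v_{N\setminus j})+\frac{\varepsilon}{2n}\Big(v_{\{j\}}+\frac1{n-1}\sum_{k\ne j}v_{N\setminus k}\Big).\tag{3}$$
*He attains it only if $b_j=q_N$ almost surely in $\mathsf{live}$. In the first case, honest reporting attains it.*

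*Proof of Theorem 4.1.* The difference $R_j-c_j-\Phi$ does not depend on $e_j$. That is, $\Phi$ is an exact potential [15] for the payoffs in Lemma 4.6.

By that lemma, an equilibrium of the effort game with honest reporting is a Nash equilibrium. It is truthful and timely by construction.

Conversely, take any Nash equilibrium under sufficiency. Lemma 4.5 gives the required $a_j$ and $z_{j+s}$. Lemma 4.6 gives the required $b_j$, and shows that the efforts are mutual best responses for $\Phi$. The claim about $W$ follows from (2).

In a test, $\mathbb E\,V(p)\ge-\mathbb E\,S(p_0,Y)$. So by (1) and (2), every truthful and timely profile satisfies
$$\text{welfare}\ \ge\ \mathbb E\,W(e)-\varepsilon\ \ge\ \mathbb E\,\Phi(e)-\varepsilon.\tag{4}$$
A maximizer of $\Phi$ exists by compactness. It is an equilibrium of the effort game and has $\Phi\ge W^*-\varepsilon$. This completes parts 1 and 2.

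For part 3, we have $R_j\ge0$, so a zero-cost effort secures nonnegative utility. The two bounds on rewards follow from (1) and (3). ∎

We now prove the lemmas.

*Proof of Lemma 4.2.* Condition on $s$ and on all seeds, schedules and decoys. These are jointly independent of $\omega$. Everything displayed is either a decoy or a message from a member of $A$. Also, given a schedule, the current cell determines the earlier ones.

Hence the views of $A$ are functions of $(I_i^t)_{i\in A}$, and they include these cells. The conditional law of $\omega$ is therefore $P(\cdot\mid I_A^t)$. This law is a function of the views, so the extra conditioning can be removed. The last claim follows from strict properness. ∎

*Proof of Lemma 4.3.* Let $U$ consist of $\omega$, $s$, and the seeds and schedules of $A$. Its law depends neither on the scenario nor on the other agents' strategies. Let $D$ list all prices and the contents of all slots outside $A$, over all periods. Then $D$ ranges over a countable set. Whenever all of $A$ is active, the record of $A$ is one fixed function of $(U,D)$.

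In the test, $D$ is independent of $U$ and takes every value $d$ with positive probability. So for each $d$, the set of $u$ such that the property fails at $(u,d)$ is null. The union of these countably many sets is null. Outside it, the property holds for every value of $D$, however that value is generated. ∎

*Proof of Lemma 4.4.* (i) Agent $k$'s rule for $z_k^t$ affects nothing that is displayed. It affects his own reward only through the period-$t$ score in $\mathsf{absent}(k-s)$. Let $\mu$ be the law of $Y$ given that scenario and his view.

Write $S(x;\mu)=\mathbb E_{Y\sim\mu}S(x,Y)$. If $x\in\mathcal Q$ and $\|x-\mu\|_1\le\delta$, then
$$S(x;\mu)\ge S(x;x)-\delta\ge S(\mu;x)-\delta\ge S(\mu;\mu)-2\delta.$$
Rational forecasts thus come arbitrarily close to the expected score of $\mu$, so a best response must attain that score. Strict properness gives $z_k^t=\mu$ almost surely.

(ii) In $\mathsf{absent}(j)$, slot $j$ holds a fresh decoy in period $t$. Quotes are simultaneous, so this decoy is independent of the pair formed by $Y$ and the rest of the auditor's view. The conditional law in (i) is therefore a function $g$ of the rest of the view. Apply Lemma 4.3, with $A=N\setminus j$, to the property $z_{j+s}^t=g$. ∎

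*Proof of Lemma 4.5.* We first show that (A$_t$) implies (B$_t$). In $\mathsf{absent}(j)$, by (A$_t$), the board shows $q(I_i^t)$ for every $i\ne j$. By sufficiency, $q(I_{N\setminus j}^t)$ is a function of the auditor's view. By Lemma 4.2, it is then the law of $Y$ given his view. By Lemma 4.4(i), he reports it. Lemma 4.3 transfers this equality to $\mathsf{live}$.

We prove (A$_t$) by backward induction. Assume (A$_u$) and (B$_u$) for all $u>t$; this is vacuous when $t=T$. Consider the following deviation by agent $j$.

- He keeps his effort and all of his messages before period $t$.
- In period $t$ he quotes $(q(I_j^t),I_j^t)$. He submits the $b_j^t$ and $z_j^t$ that his equilibrium rules would give if his slot showed his original quote.
- In each period $u>t$ he quotes $(q(I_j^u),I_j^u)$. He obtains $b_j^u$ and $z_j^u$ by applying $f_N$ and $f_{N\setminus(j-s)}$ to the displayed forecasts.

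He is paid only in $\mathsf{live}$, $\mathsf{absent}(j-s)$ and $\mathsf{solo}(j)$, and he is active in all three. We compare the deviation with equilibrium play in these scenarios, using the same random draws.

*Before period $t$.* Nothing changes.

*After period $t$.* His benchmark is unchanged, by (B$_u$). By (A$_u$), all other active agents quote their true forecasts despite the deviation. So each of his three forecasts equals $q(I_A^u)$ in the scenario where he is paid for it, with $A$ that scenario's active set. By Lemma 4.2, none of his expected scores falls.

*In period $t$.* The other slots are unchanged, so $b_j^t$ and $z_j^t$ are unchanged. His auditor's view changes only in $j$'s current slot, so his benchmark is unchanged by Lemma 4.4(ii). The only remaining term is the score of $a_j^t$ in $\mathsf{solo}(j)$, which has positive weight. By Lemma 4.2, its expectation strictly rises unless the original forecast was almost surely $q(I_j^t)$.

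The deviation cannot be profitable. Hence $a_j^t=q(I_j^t)$ almost surely in $\mathsf{solo}(j)$. Lemma 4.3 with $A=\{j\}$ gives (A$_t$). ∎

*Proof of Lemma 4.6.* In $\mathsf{live}$, agent $j$'s benchmark is $q_{N\setminus j}$ whatever he does. This holds by construction in the first case, and by Lemma 4.5 in the second.

By Lemma 4.2, the expected values of $b_j$, $a_j$ and $z_j$, in the scenarios where he is paid for them, are at most those of $q_N$, $q_{\{j\}}$ and $q_{N\setminus(j-s)}$. Equality requires almost sure agreement. He attains all three bounds at once, using the displayed labels in the first case and the functions $f_A$ in the second. Efforts are independent of $s$ and of the scenario, so averaging gives (3). ∎

### 4.3 Connection to the MVP Market

In a truthful and timely profile with conditionally independent signals, the live rewards are those of the MVP market in discrete time. With correlated signals they differ.

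In the courtsiding example, forecasts are sufficient. By (3), buying $X$ earns agent 1 a reward of $(1-\varepsilon/2)v$ in Scoop and $(1-\varepsilon)\eta v+\varepsilon v/2$ in Broadcast. If $\varepsilon\le\eta\le1/4$, he therefore buys in every equilibrium of Scoop and in no equilibrium of Broadcast. The viewer has a reason to confirm old news, because the earlier quote might have been a decoy.

The mechanism has costs. Its incentives are strict but can be very small, since a decoy rarely resembles a real quote. We make no claim about approximate equilibria, collusion or multiple accounts. Also, the total subsidy is about the sum of the marginal values, which can grow with $n$ when signals are complements.

## 5 Welfare in Every Equilibrium

Under sufficiency, the only remaining source of inefficiency beyond $2\varepsilon$ is a failure to coordinate on a global maximum of $\Phi$. We remove it in two settings, and then show that it cannot always be removed.

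### 5.1 Latency Races

In a *latency race*, all agents watch the same event unfold. It is described by successively finer partitions $\Pi_1,\dots,\Pi_T$, with $\Pi_u=\{\Omega\}$ for $u\le0$. Agent $i$ has a random delay $D_i\in\{0,\dots,T\}$ and observes $\Pi_{t-D_i}$ in period $t$. His effort lies in a compact interval, and
$$\Pr[D_i>d]=\exp(-\Lambda_{i,d}(e_i))\qquad\text{for }0\le d<T.$$

The race has *diminishing returns* if each $\Lambda_{i,d}$ is concave, each $c_i$ is convex, and all are continuously differentiable. Exponential latency, with $\Lambda_{i,d}(e_i)=\lambda_i e_i(d+1)$ and linear costs, is an example.

**Theorem 5.1.** *In a latency race with diminishing returns and sufficient forecasts, every Nash equilibrium of Mechanism 1 has welfare at least $W^*-2\varepsilon$.*

*Proof.* Let $G(u)$ be the expected gain in score from observing $\Pi_u$. It is nondecreasing, and zero for $u\le0$. The set $A$ jointly observes $\Pi_{t-\min_{i\in A}D_i}$, so
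$$v_A(e)=\sum_t h_t\sum_{d=0}^{t-1}\big(G(t-d)-G(t-d-1)\big)\Big(1-\exp\Big(-\sum_{i\in A}\Lambda_{i,d}(e_i)\Big)\Big).$$
Hence $\Phi$ is concave and continuously differentiable.

We finish with Neyman's argument [16]. Let $e^*$ maximize $\Phi$, and let $e$ be the random equilibrium effort profile. By Theorem 4.1, replacing $e_i$ with $e_i+\lambda(e_i^*-e_i)$ does not raise $\mathbb E\,\Phi$. Letting $\lambda\downarrow0$ gives $\mathbb E[\partial_i\Phi(e)(e_i^*-e_i)]\le0$. Summing over $i$ and using concavity gives $\Phi(e^*)\le\mathbb E\,\Phi(e)$. Now apply (2) and (4). ∎

### 5.2 Correlated Signals with Costly Speed

In a *timing environment*, each agent has one signal $X_i$, which is not independent of $Y$. Effort determines only the vector $F_i(e_i)\in[0,1]^T$, whose $t$-th entry is the probability that the signal has arrived by period $t$. This is a discrete-time version of the sequential model of [18], with arbitrary correlation and asymmetric agents.

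Here $\Phi$ need not be concave. We combine solo tests with the classical idea of making one party the residual claimant (see, e.g., [14]). Solo tests let that party pay others for speed even though they can copy the public price.

> **Mechanism 2: Decoy Market with Side Contracts.** Let $\pi=\varepsilon/(n-1)$.
>
> 1. Agent 1 publicly offers each $i\ne1$ a fee $\phi_i\in\mathbb R$ and weights $w_i\in[0,\infty)^T$. Each of them privately accepts or declines, and all agents choose efforts. The state is then drawn.
> 2. Secretly draw $\mathsf{live}$ with probability $1-\varepsilon$, and $\mathsf{solo}(i)$ with probability $\pi$ for each $i\neq1$. Run step 3 of Mechanism 1, with $b_1$ as the only sealed forecast.
> 3. The principal pays $V(b_1)$ to agent 1 in $\mathsf{live}$, and $V(a_i)$ to agent $i$ in $\mathsf{solo}(i)$.
> 4. Agent 1 pays $\phi_i$ to each $i$ who accepted. In $\mathsf{solo}(i)$, he also pays that agent $\pi^{-1}\sum_t w_{i,t}\big(S(a_i^t,Y)-S(p_0,Y)\big)$.

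The principal pays at most 1 in total. The side payments can be large, and agent 1 uses his knowledge of the others' costs.

**Theorem 5.2.** *In a timing environment with sufficient forecasts, Mechanism 2 has a subgame perfect equilibrium. In every such equilibrium, $p=q_N$ almost surely in $\mathsf{live}$, and welfare is at least $W^*-2\varepsilon$.*

*Proof.* Lemmas 4.2 and 4.3 hold, with the same proofs, in the subgame after any offers.

*Play after the offers.* The reward of agent $i\ne1$ depends on messages only through his own scores in $\mathsf{solo}(i)$, each of which has positive weight. In any equilibrium of the subgame, he therefore quotes his true forecasts in that test. By Lemma 4.3 he also does so in $\mathsf{live}$, whatever agent 1 does. Agent 1's messages do not affect the side payments, so by sufficiency he reports $q_N$ in $\mathsf{live}$.

The agents' utilities thus sum to the expectation of
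$$\Psi=(1-\varepsilon)v_N+\pi\sum_{i\ne1}v_{\{i\}}-\sum_i c_i,$$
and $W-\varepsilon\le\Psi\le W$.

Let $\sigma_i>0$ be the expected gain in score from $X_i$ alone. For $\gamma\in\mathbb R^T$, define
$$\psi_i(\gamma)=\max_{e_i}\ \big[\gamma\cdot F_i(e_i)+\pi v_{\{i\}}(e_i)-c_i(e_i)\big].$$
Agent $i$ obtains $\psi_i(0)$ by declining and $\phi_i+\psi_i(\sigma_iw_i)$ by accepting. Hence agent 1 obtains at most
$$M=\max\Psi-\sum_{i\ne1}\psi_i(0).$$

*Agent 1 can secure almost $M$.* Fix $\delta>0$. Start from a maximizer of $\Psi$, and modify the efforts of $i=2,\dots,n$ in turn.

With the other efforts fixed, $(1-\varepsilon)v_N$ is affine in $F_i$, with a coefficient vector $\gamma_i\ge0$. So $\Psi$, as a function of $e_i$, is a constant plus the objective defining $\psi_i(\gamma_i)$. The convex function $\psi_i$ is differentiable almost everywhere. Choose a point of differentiability $\gamma_i'$ with $0\le\gamma'_{i,t}-\gamma_{i,t}\le\delta/T$ for all $t$. Replace $e_i$ with a maximizer for $\gamma_i'$. This lowers $\Psi$ by at most $\delta$.

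The vector $F_i$ of any maximizer for $\gamma_i'$ is a subgradient of $\psi_i$ there. So all maximizers have the same $F_i$. They then have the same $v_{\{i\}}$, and hence the same cost.

Now offer $w_i=\gamma_i'/\sigma_i$ and $\phi_i=\psi_i(0)-\psi_i(\gamma_i')+\delta$. In every continuation equilibrium, agent $i$ accepts, chooses such a maximizer, and obtains $\psi_i(0)+\delta$. Agent 1 obtains at least $M-2(n-1)\delta$.

Since $\delta$ is arbitrary, agent 1 obtains $M$ in every subgame perfect equilibrium. Each other agent obtains at least $\psi_i(0)$, so $\mathbb E\,\Psi=\max\Psi\ge W^*-\varepsilon$. The welfare bound follows as in (4).

*Existence.* Compute all $\gamma_i$ at a maximizer $e^*$ of $\Psi$. Let agent 1 offer $w_i=\gamma_i/\sigma_i$ and $\phi_i=\psi_i(0)-\psi_i(\gamma_i)$. Accepting, choosing $e^*$ and reporting truthfully is a continuation equilibrium that gives agent 1 the payoff $M$. After any other offers, let each $i\ne1$ make any optimal choices, and let agent 1 best respond. No offers give him more than $M$. ∎

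### 5.3 Unavoidable Coordination Failures

When effort also selects *which* signal to observe, the welfare guarantee cannot extend to every equilibrium. We use the quadratic score of Section 3.

**Proposition 5.3.** *For every $\delta>0$ there are two environments with $n=2$, $T=1$ and sufficient forecasts that have the following property. Any mechanism with a Nash equilibrium in the first has a Nash equilibrium of welfare at most $\delta$ in the second, where $W^*\ge1/4-\delta$.*

*Proof.* Let $Y$ be a uniform bit and let $\kappa>0$ be small and rational. Let $X_1,X_2$ be independent noisy copies of $Y$, each correct with probability $1/2+\kappa$. Let $\xi_1$ be an independent uniform bit, and let $\xi_2=\xi_1\oplus Y$. Independently for each $i$, let $L_i=X_i$ with probability $\kappa$, and $L_i=\xi_i$ otherwise.

In the first environment, agent $i$ observes $X_i$. In the second, he chooses between $X_i$ and $L_i$. All costs are zero. His possible forecasts, $1/2\pm\kappa$ and $1/2\pm\kappa^2$, are distinct, so forecasts are sufficient.

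Each $\xi_i$ on its own is independent of $(Y,X_1,X_2)$. A unilateral switch to $L_i$ can therefore be simulated from $X_i$ with private coins. So an equilibrium of the first environment remains an equilibrium in the second. Its welfare is at most the value of $(X_1,X_2)$, which tends to $0$ with $\kappa$. But $L_1\oplus L_2=Y$ with probability at least $(1-\kappa)^2$, so $W^*\to1/4$. ∎

The same argument shows that part 2 of Theorem 4.1 needs some assumption on the signals. If the agents simply observe $\xi_1$ and $\xi_2$, any equilibrium of the environment without signals remains an equilibrium.
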